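# Residue Descriptions of Stable Multi-Set Polytopes and Integer Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cycle and clique inequalities for the stable multi-set polytope depend on the parity of the edge bounds. We show that residues modulo one small number account for all facets. For every graph $G=(V,E)$ with at least one edge, and for all bounds, the polytope is described by the model inequalities and the inequalities obtained by reading the edge constraints modulo $4|E|$.

The same principle holds for general integer programs. Let $A$ be an integer $m\times n$ matrix of rank $n$, and let $\kappa$ be the least common denominator of the inverses of its bases. Every multiple $M\ge 4m^2n^2\kappa^3$ of $\kappa$ yields the integer hull of $Ax\le b$ for all integer $b$. Conversely, a modulus with this property is a multiple of $\kappa$, and it cannot be bounded in terms of $\kappa$ alone.

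We deduce extended formulations whose size is independent of the bounds. The size is polynomial for stable multi-sets on graphs of bounded treewidth, and on larger classes that include all graphs with a bounded odd cycle transversal. It is also polynomial for integer hulls with bounded incidence treewidth and polynomially bounded $\kappa$.

## 1 Introduction

Stable multi-sets were introduced by Koster and Zymolka [19] as the counterpart of stable sets with general integer variables. Each vertex $v$ of a graph receives an integer between $0$ and $\alpha_v$, and the two integers on an edge $vw$ may add up to at most $\beta_{vw}$. Their polyhedral results are governed by parity. An odd cycle gives a cutting plane only if its edge bounds have an odd sum, and a clique with a uniform bound gives one only if that bound is odd. They ask how other stable set inequalities extend to arbitrary bounds and how these can be separated. They also point out that no general right hand side is known even for cliques.

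The main obstacle is the size of the bounds. Near one vertex of the linear relaxation, the problem is an ordinary stable set problem. But there can be exponentially many such vertices, each with its own subgraph. The standard formulations for graphs of bounded treewidth enumerate the possible values of the variables, so their size is only pseudo-polynomial. To our knowledge, no formulation of polynomial size was known even for treewidth three.

We remove this obstacle by replacing parity with residues modulo a number $M$. The slack of an integer solution in a constraint is a non-negative integer, so it is at least its own residue modulo $M$. Convexifying this condition gives a relaxation built from finite data that depend on the bounds only modulo $M$. Our main result, Theorem 5.2, states that this relaxation is the integer hull, for every integer matrix of full column rank and a modulus that is polynomial in $m$, $n$ and $\kappa$. For stable multi-sets the modulus $4|E|$ suffices, and the residues need only be consistent locally, on any family of vertex sets that is sufficient in the 0/1 case (Theorem 5.7).

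Section 2 reviews earlier work. In Section 3 we define the residue relaxation, and Section 4 contains three reduction rules. Section 5 proves the complete descriptions and derives the linear formulations. It also gives one semidefinite formulation of polynomial size that implies the clique inequalities of [19], and that is exact when the subgraphs arising at the vertices of the linear relaxation are perfect. Section 6 compares the results with those for stable sets.

We use the following notation. Graphs $G=(V,E)$ are simple, with $n=|V|$ and $E\ne\emptyset$. We write $\mathbb Z_M$ for the integers modulo $M$, and $[z]_M\in\{0,\dots,M-1\}$ for the residue of $z$. The operations $[\cdot]_M$, $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$ and $z^+=\max\{z,0\}$ act on vectors componentwise. Row $i$ of a matrix $A$ is $A_i$, and $e^i$ is a unit vector. An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is its number of inequalities.

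## 2 Preliminaries: Descriptions of Integer Hulls

Modular relaxations go back to Gomory [14]. His corner polyhedron belongs to a single basis and ignores the remaining constraints, so in general it does not give the integer hull. Bell and Shapiro [4] combined group relaxations with Lagrangian duality, and closed the duality gap by successively enlarging the group.

Cook, Gerards, Schrijver and Tardos [8] showed that one finite set of normal vectors describes the integer hulls of $Ax\le b$ for all $b$. The work closest to ours is that of Eisenbrand and Rothvoss [11], which was preceded by a result on integer cones of Cslovjecsek et al. [9]. They proved that the right hand sides in such a description can be chosen affine in $b$ on each residue class, for a modulus that depends only on $n$ and the largest entry of $A$. The existence of *some* modulus as in Theorem 5.2 is essentially their result. The new point is the polynomial bound in $m$, $n$ and $\kappa$, on which all our formulations depend.

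For variables with $D$ possible values and constraints of treewidth $k$, Kolman and Koutecký [18] gave extended formulations of size $O(D^{k+1}n)$; see also Bienstock and Muñoz [5]. Like the Sherali–Adams hierarchy [23], they use locally consistent probability distributions. We need the underlying *gluing principle*. Suppose that every node of a tree carries a distribution on a finite set of states, and that adjacent nodes induce the same distribution on the data they share. Then these distributions are the marginals of one random choice of states in which adjacent nodes always agree. To see this, sample from the root downwards.

The reduction of stable multi-set optimization to stable sets comes from Nemhauser and Trotter [21], Hochbaum et al. [16] and Fiorini et al. [12]. It already gives polynomial algorithms in cases such as bounded treewidth. Since it depends on the objective function, it does not give a formulation.

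Finally, we use three results on the stable set polytope $\operatorname{STAB}(G)$. An *odd $K_4$* is a subdivision of $K_4$ in which all four triangles have become odd cycles.

- If $G$ contains no odd $K_4$, then $\operatorname{STAB}(G)$ is described by $0\le x\le1$, the edge inequalities and the odd cycle inequalities (Gerards and Schrijver [13]). For these graphs, [13] also describes the stable multi-set polytope.
- If $G$ is perfect, then $\operatorname{STAB}(G)$ is described by the non-negativity and clique inequalities (Chvátal [6]).
- The stable set polytopes of planar graphs do not admit extended formulations of polynomial size (Avis and Tiwary [2]).

## 3 Problem Description

Let $A\in\mathbb Z^{m\times n}$ have rank $n$. For $b\in\mathbb Z^m$, let $P(b)=\{x\in\mathbb R^n:Ax\le b\}$, and let $P_I(b)$ be the convex hull of its integer points. A *basis* is a non-singular $n\times n$ submatrix of $A$.

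**Definition 3.1** *The denominator $\kappa(A)$ is the least positive integer $\kappa$ such that $\kappa B^{-1}$ is integer for every basis $B$.*

This is a version of the $k$-regularity of Appa and Kotnyek [1]. It is well known that $\kappa(A)\le2$ if the absolute values in each row of $A$ add up to at most $2$. The subdeterminants of such a matrix can nevertheless be exponentially large.

**Definition 3.2** *For a positive integer $M$, the residue polyhedron and the residue relaxation are*
$$K_M(b)=\operatorname{conv}\{[b-Ap]_M:p\in\mathbb Z^n\}+\mathbb R^m_+,\qquad R_M(b)=\{x\in\mathbb R^n:b-Ax\in K_M(b)\}.$$
*The modulus $M$ is complete for $A$ if $R_M(b)=P_I(b)$ for all $b\in\mathbb Z^m$.*

The polyhedron $K_M(b)$ depends only on $b$ modulo $M$. Equivalently, $R_M(b)$ is defined by the *residue inequalities*
$$y^T(b-Ax)\ \ge\ \rho_M(y,b):=\min_{p\in\mathbb Z^n}y^T[b-Ap]_M\qquad\text{for all }y\in\mathbb R^m_+.\tag{1}$$
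Every integer point $x$ of $P(b)$ satisfies $b-Ax\ge[b-Ax]_M$. Hence
$$P_I(b)\subseteq R_M(b)\subseteq P(b).$$

For a graph $G$ and non-negative integer bounds $\alpha$ and $\beta$, the *model inequalities* are
$$0\le t_v\le\alpha_v\quad(v\in V),\qquad t_v+t_w\le\beta_{vw}\quad(vw\in E).\tag{2}$$
As in [19], $T_{LP}$ is the polytope they define, and the *stable multi-set polytope* $T_{IP}$ is its integer hull.

As an example, let $M$ be even, and let $C$ be an odd cycle whose edge bounds have an odd sum $\beta(C)$. For every $p$, the residues $[\beta_{vw}-p_v-p_w]_M$ on $C$ have an odd sum, which is therefore at least $1$. So (1) implies the cycle inequality $\sum_{v\in C}t_v\le\lfloor\beta(C)/2\rfloor$.

## 4 Reduction Rules

We prepare the proofs with three reductions. In the first two, $\kappa$ is any positive multiple of $\kappa(A)$. The first rule deletes rows with large slack. It is the proximity argument of [8], stated in terms of $\kappa$.

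**Lemma 4.1** *Let $x^*$ be a vertex of $P(b)$ that maximizes $c^Tx$, and let $c^Tx\le\gamma$ hold for all integer points of $P(b)$. Delete all rows whose slack at $x^*$ exceeds $n\kappa$. Then $c^Tx\le\gamma$ holds for all integer solutions of the remaining system.*

**Proof.** Let $x$ be such a solution. Consider the cone of all $d$ such that each $A_id$ is zero or has the sign of $A_i(x-x^*)$. It is pointed, so $x-x^*=\sum_j\lambda_jd^j$ with at most $n$ terms, where $\lambda_j\ge0$ and the $d^j$ are primitive integer vectors on extreme rays.

Each $d^j$ is orthogonal to $n-1$ linearly independent rows. If $A_id^j\ne0$, these rows and row $i$ form a basis $B$, and $d^j/(A_id^j)$ is a column of $B^{-1}$. Since $d^j$ is primitive, $|A_id^j|\le\kappa$. Moreover, $d^j$ is a feasible direction at $x^*$, because no tight row was deleted. So $c^Td^j\le0$.

Put $x'=x-\sum_j\lfloor\lambda_j\rfloor d^j$. Every $A_ix'$ lies between $A_ix^*$ and $A_ix$, so $x'$ satisfies the remaining rows. It satisfies the deleted rows because $|A_i(x'-x^*)|\le n\kappa$. Hence $c^Tx\le c^Tx'\le\gamma$. ■

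The second rule replaces the constraints by penalties. Exact penalties are a standard tool. Here we need them to exceed a dual solution by only a small factor, in every row simultaneously.

**Lemma 4.2** *Suppose that $c=A^Ty^0$ for some $y^0\ge0$, and that $c^Tx\le\gamma$ holds for all integer points of $P(b)$. Then there is a vector $y\ge0$ with $A^Ty=c$ and*
$$c^Tx\le\gamma+\kappa m\,y^T(Ax-b)^+\qquad\text{for all }x\in\mathbb Z^n.\tag{3}$$

**Proof.** Let $Y=\{y\ge0:A^Ty=c\}$. Call row $i$ *bounded* if $y_i$ is bounded on $Y$. For a bounded row $i$, let $y^i\in Y$ maximize $y_i$. For the other rows, let $y^i=y^0$. Put $\bar y=\frac1m\sum_{i=1}^my^i\in Y$.

For a bounded row $i$, linear programming duality gives $y^i_i=\min\{c^Td:Ad\ge e^i\}$. The minimum is attained at a vertex $d^i$. Thus
$$\kappa d^i\in\mathbb Z^n,\qquad Ad^i\ge e^i,\qquad c^Td^i\le m\bar y_i.$$
The recession cone of $Y$ contains a vector $r$ with $r_i\ge\bar y^Tb-\gamma$ for all unbounded rows $i$. We take $y=\bar y+r$.

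Let $x\in\mathbb Z^n$ and $w=(Ax-b)^+$. If $x$ violates only bounded rows, then $x-\kappa\sum_{i:w_i>0}w_id^i$ is an integer point of $P(b)$. Hence $c^Tx\le\gamma+\kappa m\,\bar y^Tw$. If $x$ violates an unbounded row $i$, then $w_i\ge1$, and
$$c^Tx=\bar y^TAx\le\bar y^Tb+\bar y^Tw\le\gamma+r^Tw+\bar y^Tw.$$
In both cases (3) follows. ■

The third rule is the known reduction to stable sets, in the form we need (compare [7, 12, 21]). Let $t^*$ be a vertex of $T_{LP}$, which is half-integer. Put $a=\lfloor t^*\rfloor$ and $F=\{v:t^*_v\ne a_v\}$. The *tight graph* $H$ of $t^*$ has vertex set $F$. Its edges are the $vw\in E$ with $v,w\in F$ and $\beta_{vw}=a_v+a_w+1$.

**Lemma 4.3** *Let $t^*$ maximize $c^Tt$ over $T_{LP}$, and let $\gamma$ be the maximum $c$-weight of a stable set of $H$.*

*(i) No component of $H$ is bipartite. There is $y^0\in\mathbb R_+^{E(H)}$ with $c_v=\sum_{w:vw\in E(H)}y^0_{vw}$ for all $v\in F$.*

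*(ii) Let $x\in\mathbb R^F$ satisfy $x_v+x_w\le1$ on $E(H)$, and put $\hat x_v=\min\{x_v^+,1\}$. Then $\hat x$ satisfies the same inequalities, and $\sum_{v\in F}c_vx_v\le\sum_{v\in F}c_v\hat x_v$.*

*(iii) If $t\in T_{LP}$ satisfies $\sum_{v\in F}c_v(t_v-a_v)\le\gamma$, then $c^Tt\le\max\{c^Tt':t'\in T_{IP}\}$.*

**Proof.** (i) The tight model inequalities that involve a vertex of $F$ are exactly the edge inequalities of $H$. A bipartite component would allow us to move $t^*$ in two opposite directions within $T_{LP}$. For $y^0$, restrict an optimal dual solution to $E(H)$.

(ii) On each edge of $H$ we have $x_v+x_w\le\hat x_v+\hat x_w\le1$. Multiply the first inequality by $y^0_{vw}$ and sum.

(iii) The rest of the optimal dual solution is supported on tight inequalities that involve only $V\setminus F$. It shows that $\sum_{v\notin F}c_v(t_v-a_v)\le0$. Hence $c^Tt\le c^Ta+\gamma$. Rounding $t^*$ up on a stable set of $H$, and down elsewhere, violates no model inequality. A stable set of weight $\gamma$ thus gives an integer solution of value $c^Ta+\gamma$. ■

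## 5 The Residue Relaxation

We first treat arbitrary matrices. We then give a sharper and local argument for stable multi-sets, and derive the formulations.

### 5.1 A complete description

A residue vector need not be the slack of an integer solution. The next lemma shows that it dominates the slack of some integer vector, even after the penalties of Lemma 4.2 are added. The proof starts from an integer decomposition in the style of Baum and Trotter [3].

**Lemma 5.1** *Let $\kappa$ be a positive multiple of $\kappa(A)$, and let $M\ge4m^2n^2\kappa^3$ be a multiple of $\kappa$. Suppose that $P(b)$ has a vertex $x^*$ at which every row has slack at most $n\kappa$. Then for every $p\in\mathbb Z^n$ there is $x\in\mathbb Z^n$ with*
$$b-Ax+\kappa m\,(Ax-b)^+\le[b-Ap]_M.\tag{4}$$

**Proof.** Put $s=[b-Ap]_M$ and $s^*=b-Ax^*$, and write $s=b-Ap+Mh$ with $h\in\mathbb Z^m$. Let $N=M/\kappa$ and $u=(s-s^*)/M$. The polytope
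$$Q=\{d\in\mathbb R^n:\ \kappa\lfloor u\rfloor\le Ad+\kappa h\le\kappa\lceil u\rceil\}$$
contains $(x^*-p)/N$, for which the middle term equals $\kappa u$. Its vertices are integer, since all bounds on $Ad$ are multiples of $\kappa$.

By Carathéodory's theorem, there are integer points $d^0,\dots,d^n\in Q$ and weights $\lambda_j\ge0$ with sum $N$ such that the integer vectors $g^j=Ad^j+\kappa h$ satisfy
$$\sum_{j=0}^n\lambda_jg^j=s-s^*.\tag{5}$$
By the definition of $Q$, every non-zero entry $g^j_i$ has the sign of $s_i-s^*_i$. So there is no cancellation in (5).

Call $j$ *good* if $g^j\ge0$. Every other $g^j$ has an entry that is at most $-1$. Since $s\ge0$, it follows from (5) that the indices that are not good have total weight at most $\sum_is^*_i\le(m-n)n\kappa$. Let $\ell_j=\lfloor\lambda_j\rfloor$ for good $j$, and $\ell_j=0$ otherwise. The integer $r=N-\sum_j\ell_j$ satisfies
$$0\le r\le(m-n)n\kappa+n+1\le2mn\kappa<N.$$
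We also have
$$\sum_j\ell_jg^j\le s.\tag{6}$$
In a row with $s_i\ge s_i^*$ this follows from (5). In the other rows, all good $g^j$ vanish.

Renumber so that $\ell_0$ is the largest of the $\ell_j$. Since $r<N$, the index $0$ is good. Moreover,
$$\ell_0+r\ \ge\ \frac N{n+1}\ \ge\ 2m^2n\kappa^2\ \ge\ \kappa m\,r.\tag{7}$$
Define $x=p+\sum_j\ell_jd^j+rd^0$. The coefficients add up to $N$, and $\kappa N=M$. So the terms in $h$ cancel, and
$$b-Ax=s-\sum_j\ell_jg^j-rg^0.$$
By (6), $(Ax-b)^+\le rg^0$. Also $b-Ax\le s-(\ell_0+r)g^0$. Now (4) follows from (7). ■

**Theorem 5.2** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$, and let $\kappa=\kappa(A)$. Every multiple $M$ of $\kappa$ with $M\ge4m^2n^2\kappa^3$ is complete for $A$. That is,*
$$P_I(b)=\{x\in\mathbb R^n:b-Ax\in K_M(b)\}\qquad\text{for all }b\in\mathbb Z^m.$$

**Proof.** We must show that $R_M(b)\subseteq P_I(b)$, and may assume that $P(b)\ne\emptyset$. Then $P_I(b)$ is an intersection of halfspaces $c^Tx\le\gamma$ for which $c^Tx$ is bounded above on $P(b)$. If $P_I(b)$ is empty, take $c=0$ and $\gamma=-1$. Otherwise, use that $P_I(b)$ is a polyhedron with the same recession cone as $P(b)$ [22, Chapter 16].

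Fix such a halfspace, and a vertex $x^*$ of $P(b)$ that maximizes $c^Tx$. Delete rows as in Lemma 4.1. This can only enlarge $R_M(b)$. The point $x^*$ remains an optimal vertex, the rank remains $n$, and the new denominator divides $\kappa$. So we may assume that Lemmas 4.2 and 5.1 both apply.

Take $y$ from Lemma 4.2. For any $p\in\mathbb Z^n$, take $x$ from Lemma 5.1. By (4) and (3),
$$y^T[b-Ap]_M\ \ge\ y^Tb-c^Tx+\kappa m\,y^T(Ax-b)^+\ \ge\ y^Tb-\gamma.$$
Thus $\rho_M(y,b)\ge y^Tb-\gamma$. Since $A^Ty=c$, the residue inequality (1) for this $y$ implies $c^Tx\le\gamma$. ■

**Corollary 5.3** *Let $A$ and $M$ be as in Theorem 5.2.*

*(i) Whenever the maximum exists,*
$$\max\{c^Tx:Ax\le b,\ x\in\mathbb Z^n\}=\min\{y^Tb-\rho_M(y,b):y\ge0,\ A^Ty=c\}.$$

*(ii) For each residue class of $\mathbb Z^m$ modulo $M$, there are a non-negative matrix $W$ and a vector $\delta$ such that $P_I(b)=\{x:WAx\le Wb-\delta\}$ for all $b$ in the class.*

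**Proof.** In (i), the inequality "$\le$" follows from (1). The vector $y$ in the preceding proof, with $\gamma$ equal to the maximum and with zeros on the deleted rows, gives equality. For (ii), write $K_M(b)=\{s:Ws\ge\delta\}$. ■

Neither the divisibility condition nor the growth with the dimension can be dropped.

**Proposition 5.4** *(i) Every complete modulus for $A$ is a multiple of $\kappa(A)$.*

*(ii) Every complete modulus for the matrix of the model inequalities of $K_n$ is at least $n-1$.*

**Proof.** (i) Otherwise $x^*=MB^{-1}e^i$ is fractional for some basis $B$ and some $i$. Put $b=M\lceil Ax^*/M\rceil$. Then $x^*$ is a vertex of $P(b)$, and $K_M(b)=\mathbb R^m_+$. So $R_M(b)=P(b)\ne P_I(b)$.

(ii) Let $M\le n-2$, and set all vertex and edge bounds to $4M+1$. Let $p$ be the incidence vector of a uniformly random pair of vertices. The residues on the edges add up to at most $\binom{n-2}2+M-1<\binom{n-1}2$. So each edge has the same expected residue $\sigma<1-2/n$.

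The point with $t_v=2M+(1-\sigma)/2$ for all $v$ has slack $\sigma$ in every edge inequality, and slack at least $M$ in the other model inequalities. It therefore lies in the residue relaxation. But it violates the valid clique inequality $\sum_vt_v\le2Mn+1$ of [19]. ■

### 5.2 Local descriptions for stable multi-sets

For stable multi-sets, Lemma 5.1 can be replaced by a rule that turns each residue into a bit, separately at every vertex.

**Lemma 5.5** *Let $M=2q+2$ with $q\ge1$. There are maps $\varphi_1,\dots,\varphi_q:\mathbb Z_M\to\{0,1\}$ such that, for all $z,z'\in\mathbb Z_M$,*
$$\frac1q\sum_{j=1}^q\Big(1-\varphi_j(z)-\varphi_j(z')+\tfrac M2\,\varphi_j(z)\varphi_j(z')\Big)\le[1-z-z']_M.\tag{8}$$

**Proof.** Let $\varphi_j$ be the indicator of $\{1,\dots,j\}\cup\{q+2,\dots,M-j\}$. Then $\varphi_j(1-z)=1-\varphi_j(z)$. In a step from $i$ to $i+1$, the map $\varphi_j$ increases exactly when $i\in\{0,q+1\}$. It decreases exactly when $i\in\{j,M-j\}$. The pair $\{0,q+1\}$ and the $q$ pairs $\{j,M-j\}$ partition $\mathbb Z_M$.

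Walk from $z$ to $1-z'$ in $[1-z-z']_M$ such steps. Let $u$ count the steps that start in $\{0,q+1\}$, and let $d_j$ count those that start in $\{j,M-j\}$. Then
$$[1-z-z']_M=u+\sum_jd_j,\qquad 1-\varphi_j(z)-\varphi_j(z')=u-d_j.$$
The second equation also shows that $\varphi_j(z)\varphi_j(z')\le d_j$. So the $j$-th summand in (8) is at most $u-d_j+(q+1)d_j=u+qd_j$. Averaging over $j$ proves (8). ■

Let $\mathcal B$ be a family of subsets of $V$ such that every vertex and every edge lies in some member. A *consistent system* on $\mathcal B$ over a finite set $D$ consists of a probability distribution on $D^B$ for each $B\in\mathcal B$, such that any two have the same marginal on their common vertices. Probabilities and expectations that involve only the vertices of one member are then well defined.

**Definition 5.6** *The family $\mathcal B$ is exact for $G$ if, for every consistent system $\nu$ on $\mathcal B$ over $\{0,1\}$, with coordinates $\xi_v$, there is a random set $S\subseteq V$ with*
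$$\Pr(v\in S)=\nu(\xi_v=1)\quad(v\in V),\qquad\Pr(v,w\in S)\le\nu(\xi_v=\xi_w=1)\quad(vw\in E).$$

This condition concerns 0/1 variables only, and does not involve $\alpha$ or $\beta$.

Let $T_{\mathcal B}$ be the set of all $t$ with $0\le t\le\alpha$ for which there is a consistent system $\mu$ on $\mathcal B$ over $\mathbb Z_M$, with coordinates $p_v$, such that
$$t_v+t_w+\mathbb E_\mu[\beta_{vw}-p_v-p_w]_M\le\beta_{vw}\qquad\text{for all }vw\in E.\tag{9}$$
This is a linear system in $t$ and $\mu$, of size $2n+|E|+\sum_{B\in\mathcal B}M^{|B|}$.

**Theorem 5.7** *Let $\mathcal B$ be exact for $G$, and let $M\ge4|E|$ be even. Then $T_{\mathcal B}=T_{IP}$ for all bounds $\alpha$ and $\beta$.*

**Proof.** An integer solution $t$ satisfies (9) with $\mu$ concentrated on $p=[t]_M$. Hence $T_{IP}\subseteq T_{\mathcal B}\subseteq T_{LP}$.

Conversely, let $t\in T_{\mathcal B}$ with system $\mu$, and let $c\in\mathbb R^V$. Choose an optimal vertex of $T_{LP}$, and let $a$, $F$, $H$ and $\gamma$ be as in Lemma 4.3. Put $x=t-a$. By part (iii) of that lemma, it suffices to show that $\sum_{v\in F}c_vx_v\le\gamma$. We may assume that $F\ne\emptyset$.

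Consider the system of edge inequalities of $H$, with right hand side $1$ and no bounds on the variables. By Lemma 4.3(i), its matrix has rank $|F|$, and the restriction of $c$ to $F$ is a non-negative combination of its rows. By Lemma 4.3(ii), all its integer solutions have weight at most $\gamma$. So Lemma 4.2 applies with $\kappa=2$. It gives $y\in\mathbb R_+^{E(H)}$ with $c_v=\sum_wy_{vw}$ for $v\in F$ and
$$\sum_{v\in U}c_v-\frac M2\sum_{vw\in E(H):\,v,w\in U}y_{vw}\le\gamma\qquad\text{for all }U\subseteq F.\tag{10}$$

Choose $j\in\{1,\dots,q\}$ uniformly and independently of $p$, and put $\xi_v=\varphi_j(p_v-a_v)$. This turns $\mu$ into a consistent system $\nu$ over $\{0,1\}$. On every edge with $\beta_{vw}=a_v+a_w+1$, inequalities (8) and (9) give
$$x_v+x_w\le\nu(\xi_v=1)+\nu(\xi_w=1)-\tfrac M2\,\nu(\xi_v=\xi_w=1).\tag{11}$$
Let $S$ be the random set from Definition 5.6. Multiply (11) by $y_{vw}$ and sum over $E(H)$. We obtain
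$$\sum_{v\in F}c_vx_v\le\sum_{v\in F}c_v\Pr(v\in S)-\frac M2\sum_{vw\in E(H)}y_{vw}\Pr(v,w\in S).$$
By (10) with $U=S\cap F$, the right hand side is at most $\gamma$. ■

The family $\{V\}$ is always exact. This gives a complete description in the original variables.

**Corollary 5.8** *For every graph, all bounds and every even $M\ge4|E|$, the polytope $T_{IP}$ is described by the model inequalities and*
$$\sum_{vw\in E}y_{vw}(\beta_{vw}-t_v-t_w)\ \ge\ \min_{p\in\mathbb Z_M^V}\sum_{vw\in E}y_{vw}[\beta_{vw}-p_v-p_w]_M\qquad\text{for all }y\in\mathbb R_+^E.$$

### 5.3 Cases of polynomial size

We now look for exact families with small members.

**Lemma 5.9** *If $G$ contains no odd $K_4$, then the family of all sets of at most three vertices is exact for $G$.*

**Proof.** Replace every edge $e=vw$ by a path $v,e',e'',w$. The resulting graph $G'$ contains no odd $K_4$. Given $\nu$, define
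$$x_v=\nu(\xi_v=1),\qquad x_{e'}=\nu(\xi_v=0),\qquad x_{e''}=\nu(\xi_v=1,\ \xi_w=0).$$
The three edge inequalities on the path have slacks $0$, $\nu(\xi_v=\xi_w=1)$ and $\nu(\xi_v=\xi_w=0)$. Their total slack is $\nu(\xi_v=\xi_w)$.

An odd cycle inequality states that the edge slacks on the cycle add up to at least $1$. Every odd cycle of $G'$ comes from an odd cycle $v_0,v_1,\dots,v_l=v_0$ of $G$. Put $\pi_i=\nu(\xi_{v_i}\equiv\xi_{v_0}+i\bmod 2)$. Then $\pi_0=1$ and $\pi_l=0$. The distribution on $\{v_0,v_i,v_{i+1}\}$ shows that $\pi_i-\pi_{i+1}\le\nu(\xi_{v_i}=\xi_{v_{i+1}})$. Summing over $i$ proves the odd cycle inequality.

By the theorem of Gerards and Schrijver, $x$ is the mean of a random stable set $S'$ of $G'$. Let $S=S'\cap V$. If $v,w\in S$, then $S'$ contains neither $e'$ nor $e''$. The latter event has probability $1-x_{e'}-x_{e''}=\nu(\xi_v=\xi_w=1)$. ■

Call a tree decomposition $(B_\tau)$ of $G$ a *$k$-apex decomposition* if every bag $B_\tau$ contains a set $Z_\tau$ of at most $k$ vertices such that

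- $G[B_\tau\setminus Z_\tau]$ contains no odd $K_4$, and
- $B_\tau\setminus Z_\tau$ has at most one vertex in common with each adjacent bag.

With "is bipartite" in the first condition, these are the bipartite tree decompositions of Jaffke et al. [17]. Graphs of treewidth less than $k$ have a $k$-apex decomposition. So do all graphs that become bipartite, or free of odd $K_4$'s, after the deletion of $k$ vertices.

**Theorem 5.10** *Let the bounds $\alpha$ and $\beta$ be arbitrary.*

*(i) If $G$ has treewidth at most $k$, then $T_{IP}$ has an extended formulation of size $O(n(4|E|)^{k+1})$.*

*(ii) If $G$ has a $k$-apex decomposition, then $T_{IP}$ has an extended formulation of size $O((4n|E|)^{k+3})$. It can be written down without knowing the decomposition.*

**Proof.** We apply Theorem 5.7 with $M=4|E|$. For (i), take a tree decomposition of width at most $k$ with at most $n$ bags. Its bags form an exact family by the gluing principle.

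For (ii), we show that the family of all sets of $\min\{k+3,n\}$ vertices is exact. Let $\nu$ be a consistent system on it over $\{0,1\}$. For each bag $B_\tau$, first sample the values on $Z_\tau$ according to $\nu$. Conditioning on these values gives a consistent system on the sets of at most three vertices of $B_\tau\setminus Z_\tau$. Sample the remaining values of the bag by Lemma 5.9.

The resulting distribution on $\{0,1\}^{B_\tau}$ agrees with $\nu$ on $Z_\tau\cup\{v\}$ for every $v\in B_\tau$. For each edge in the bag, the probability that both ends receive $1$ is at most its value under $\nu$. By the second condition on the decomposition, the distributions of two adjacent bags both agree with $\nu$ on the intersection of the bags. The gluing principle now gives the required random set. ■

**Corollary 5.11** *Let $\mathcal G$ be a minor-closed class of graphs. The stable multi-set polytopes on graphs in $\mathcal G$, with arbitrary bounds, have extended formulations of size polynomial in $n$ if and only if $\mathcal G$ excludes a planar graph.*

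**Proof.** If $\mathcal G$ excludes a planar graph, it has bounded treewidth by the grid theorem of Robertson and Seymour, and Theorem 5.10(i) applies. Otherwise, set all bounds to $1$ and use the result of Avis and Tiwary. ■

Theorem 5.2 extends the treewidth result to general matrices. The *incidence graph* of $A=(a_{ij})$ joins row $i$ to column $j$ whenever $a_{ij}\ne0$.

**Theorem 5.12** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$, and let its incidence graph have treewidth at most $k$. Put $M=4m^2n^2\kappa(A)^3$. For every $b\in\mathbb Z^m$, the integer hull $P_I(b)$ has an extended formulation of size $O(mM^{2k+2})$.*

**Proof.** Take a rooted tree decomposition of width at most $k$ with $O(m)$ nodes, each with at most two children. Assign every non-zero entry $a_{ij}$ to one node whose bag contains $i$ and $j$.

A *state* of a node $\tau$ consists of a residue $p_j$ for each column $j$ in its bag, and a residue $r_{\tau'i}$ for each child $\tau'$ and each row $i$ that lies in both bags. There are at most $M^{2k+2}$ states. For each row $i$ in the bag, the state determines
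$$r_{\tau i}=\sum_{\tau'}r_{\tau'i}+\sum_{j:\ a_{ij}\text{ assigned to }\tau}a_{ij}p_j\pmod M,$$
where the first sum is over the children whose bags contain $i$. The data shared by $\tau$ and a child $\tau'$ are the values $p_j$ and $r_{\tau'i}$ for the columns and rows in both bags.

The choices of states that agree on all shared data correspond to the vectors $p\in\mathbb Z_M^n$. At the highest node $\tau(i)$ whose bag contains row $i$, such a choice has $r_{\tau(i)i}\equiv A_ip$.

Introduce a probability distribution on the states of each node. Require adjacent nodes to induce the same distribution on their shared data, and require $b_i-A_ix\ge\mathbb E[b_i-r_{\tau(i)i}]_M$ for all $i$. By the gluing principle, this linear system projects onto $R_M(b)$. By Theorem 5.2, $R_M(b)=P_I(b)$. ■

For example, suppose that the entries of $A$ are bounded and that its primal or its dual graph has bounded treedepth. This covers two-stage stochastic and $N$-fold systems with blocks of fixed size and bounded entries. Then $k$ is bounded, and so are the entries of the Graver basis of $(A\ \ I)$ [10]. Every column of an inverse basis has the form $d/(A_id)$ with $(d,-Ad)$ in this Graver basis. So $\kappa(A)$ is bounded, and the formulation has polynomial size.

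### 5.4 Clique inequalities

Let $Q$ be a clique with $|Q|\ge2$, and suppose that there are integers $a_v$ with $\beta_{vw}=a_v+a_w+1$ on all edges of $Q$. The *clique inequality* is
$$\sum_{v\in Q}t_v\le\sum_{v\in Q}a_v+1.\tag{12}$$
For a uniform odd bound $\beta$, this is the $\beta$-clique inequality of [19]. For a uniform even bound, their inequality follows from the model inequalities.

For stable sets, the theta body implies all clique inequalities [15]. Residues give an analogue for arbitrary bounds. Let $M=4n$, and let $\mu$ be a consistent system over $\mathbb Z_M$ on all pairs of vertices. Consider the events "$p_v=z$" for $v\in V$ and $z\in\mathbb Z_M$, together with the certain event. The *moment matrix* of $\mu$ is indexed by these $4n^2+1$ events, and its entries are the probabilities of their pairwise intersections. Let $T_{SDP}$ be the set of all $t$ with $0\le t\le\alpha$ that satisfy (9) for some $\mu$ with a positive semidefinite moment matrix.

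**Theorem 5.13** *For every graph and all bounds, $T_{SDP}$ contains $T_{IP}$ and satisfies all clique inequalities (12). If the tight graph of every vertex of $T_{LP}$ is perfect, then $T_{SDP}=T_{IP}$.*

**Proof.** An integer solution gives a positive semidefinite moment matrix of rank one. So $T_{IP}\subseteq T_{SDP}\subseteq T_{LP}$.

Let $t\in T_{SDP}$, and let $Q$ and $a$ be as in (12). On $Q$, define $x=t-a$ and the system $\nu$ as in the proof of Theorem 5.7. Put
$$X=\sum_{v\in Q}\nu(\xi_v=1),\qquad W=\sum_{\{v,w\}\subseteq Q}\nu(\xi_v=\xi_w=1),$$
where the second sum is over the edges of $Q$. For each $j$, the function $1-\sum_{v\in Q}\varphi_j(p_v-a_v)$ is a linear combination of the indicators of our events. Evaluate the quadratic form of the moment matrix on its coefficient vector, and average over $j$. This gives $1-X+2W\ge0$. Summing (11) over the edges of $Q$, we obtain
$$(|Q|-1)\sum_{v\in Q}x_v\le(|Q|-1)X-2nW\le(|Q|-1)(X-2W)\le|Q|-1.$$
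This is (12).

For the last statement, let $c$ be arbitrary, use the notation of Lemma 4.3, and put $x=t-a$ on $F$. We have just shown that $\sum_{v\in Q}x_v\le1$ for every clique $Q$ of $H$ with at least two vertices. The truncated vector $\hat x$ then satisfies all clique inequalities of $H$. This is clear if at most one coordinate of $x$ in the clique is positive. Otherwise, use the subclique on which $x$ is positive.

Since $H$ is perfect, $\hat x\in\operatorname{STAB}(H)$. Lemma 4.3(ii) gives $\sum_{v\in F}c_vx_v\le\gamma$, and Lemma 4.3(iii) completes the proof. ■

## 6 Concluding Remarks

The parity conditions of Koster and Zymolka are the first case of a general fact. The integer hull of a system of full column rank is an affine section of a single residue polyhedron, whose modulus is polynomial in the dimensions and the denominator of the matrix. Table 1 compares the resulting formulations with those for stable sets.

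| | Stable set polytope | Stable multi-set polytope, arbitrary bounds |
|---|---|---|
| Treewidth $k$ | size $O(2^kn)$ | size $O(n(4\lvert E\rvert)^{k+1})$ |
| $k$-apex decomposition | size $n^{O(k+1)}$ | size $n^{O(k+1)}$ |
| Minor-closed class | polynomial iff a planar graph is excluded | polynomial iff a planar graph is excluded |
| Clique inequalities | semidefinite, order $n+1$; exact if $G$ is perfect | semidefinite, order $4n^2+1$; exact if all tight graphs are perfect |
| No two disjoint odd cycles | size $O(n^2)$ [7] | open |

Table 1: Formulations for stable sets and stable multi-sets

Three questions remain open. The first is the least modulus that works for stable multi-sets on all graphs with $n$ vertices. By Proposition 5.4 and Corollary 5.8, it lies between $n-1$ and $2n(n-1)$. The second is whether treewidth $k$ allows size $f(k)\,n^{O(1)}$, as it does for stable sets. The third is the last line of Table 1. By Theorem 5.7, it would suffice to find exact families with members of bounded size for graphs without two disjoint odd cycles.

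## References

[1] G. Appa and B. Kotnyek. Rational and integral $k$-regular matrices. *Discrete Mathematics*, 275:1–15, 2004.

[2] D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153:95–115, 2015.

[3] S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, pages 15–23. Springer, 1978.

[4] D. E. Bell and J. F. Shapiro. A convergent duality theory for integer programming. *Operations Research*, 25:419–434, 1977.

[5] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28:1121–1150, 2018.

[6] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory B*, 18:138–154, 1975.

[7] M. Conforti, S. Fiorini, T. Huynh, and S. Weltge. Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. *Mathematical Programming*, 192:547–566, 2022.

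[8] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[9] J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, and A. Polak. Parameterized algorithms for block-structured integer programs with large entries. In *Proceedings of SODA*, 2024.

[10] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, and S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361, 2019.

[11] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv preprint, 2025.

[12] S. Fiorini, G. Joret, S. Weltge, and Y. Yuditsky. Integer programs with bounded subdeterminants and two nonzeros per row. *Journal of the ACM*, 72, 2025.

[13] A. M. H. Gerards and A. Schrijver. Matrices with the Edmonds–Johnson property. *Combinatorica*, 6:365–379, 1986.

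[14] R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558, 1969.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62:69–83, 1993.

[17] L. Jaffke, L. Morelle, I. Sau, and D. M. Thilikos. Dynamic programming on bipartite tree decompositions. In *Proceedings of IPEC*, 2023.

[18] P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22(4), 2015.

[19] A. M. C. A. Koster and A. Zymolka. Stable multi-sets. *Mathematical Methods of Operations Research*, 56:45–65, 2002. Continued in [20].

[20] A. M. C. A. Koster and A. Zymolka. On cycles and the stable multi-set polytope. *Discrete Optimization*, 2:241–255, 2005.

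[21] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

[22] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[23] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
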